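\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\bigO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\obs}{Obs}

\title{Sample-optimal classical shadows in polynomial time\\ from diluted Clifford measurements}
\author{Claude}
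\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint measurements reduce the number of copies needed for classical shadows. Can the saving be obtained efficiently, and does it survive when the state is only close to low rank? We answer yes to both questions. Consider $M$ observables with squared Frobenius norm at most $B$, accuracy $\eps$ and failure probability $\delta$, and put $s=\eps^{-2}\log(2M/\delta)$. Our protocol uses $n=\bigO(s+\sqrt{rBs})$ copies of any $d$-dimensional state within trace distance $\eps/16$ of rank $r$, and $\bigO(s+(Bs)^{2/3})$ copies of an arbitrary state. It needs only $\poly(n,\log d)$ gates, and its shadow is a list of stabilizer states. Earlier protocols with comparable sample complexity end in a measurement whose outcome alone has at least $d$ entries.

The protocol is not told the rank or the spectrum. Nevertheless, on every class of states defined by bounds on the spectral tails, its error is within a constant factor of the best possible. The two ingredients are a way to trim a Young diagram before purification, and a replacement for the standard measurement on the symmetric subspace that scatters the copies among empty registers and then measures each register separately.
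\end{abstract}

\section{Introduction}
How many copies of an unknown state $\chi\in\C^{d\times d}$ must be measured to predict its properties, and how much computation does this take? In shadow tomography \cite{Aar18}, the properties are $\tr(O_1\chi),\dots,\tr(O_M\chi)$, each wanted to within $\eps$. In the \emph{classical shadows} task \cite{HKP20}, the measurement must also be chosen without seeing the observables. Throughout, $\|O_i\|_\infty\le1$, $\tr(O_i^2)\le B$, the failure probability is $\delta$, and
\[
s:=\frac{\log(2M/\delta)}{\eps^2}.
\]

Huang, Kueng, and Preskill \cite{HKP20} solve the task with $\bigO(Bs)$ single-copy Clifford measurements. Their circuits and shadows have size polynomial in the number of copies and the number of qubits. Joint measurements need fewer copies. Grier, Pashayan, and Schaeffer \cite{GPS24a} reduced the dependence on $B$ to $\sqrt B$ for pure states. Grier, Liu, and Mahajan \cite{GLM24}, whose theorem is our starting point, proved the bound $\bigO(\sqrt{rB}\,s)$ for states of rank $r$. The debiased Keyl estimator \cite{PSW25}, random purification \cite{TWZ25,PSTW25}, and a later concentration bound of Pelecanos et al.\ improved this to
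\begin{equation}\label{eq:prior}
\bigO\Big(s+\min\big\{\sqrt{rBs},\ (Bs)^{2/3}\log^{1/3}(2M/\delta)\big\}\Big);
\end{equation}
see \cite[Eq.~(6)]{Sve26}. Svetlichnyy \cite{Sve26} proved a lower bound that matches \eqref{eq:prior} except for the factor $\log^{1/3}(2M/\delta)$, and conjectured that this factor can be removed.

These joint measurement protocols have two weaknesses. The first is running time. They end in a measurement of Hayashi or Keyl type, which returns a dense vector or unitary in dimension at least $d$. Circuits for such measurements were found recently \cite{YOPG26,EPGM26}, but merely writing the outcome takes time exponential in the number of qubits, even though the number of copies is independent of $d$. To our knowledge, $\bigO(Bs)$ has remained the best general bound for a protocol that runs on $n$ copies in time $\poly(n,\log d)$.

The second weakness is that the rank must be exactly small, and \cite{GLM24} ask for a protocol that tolerates perturbations. The variance bounds of \cite{PSW25,PSTW25} depend on the number of rows of a random Young diagram. A diffuse perturbation of weight $\eta$ adds about $\sqrt{\eta n}$ rows, so for any fixed $\eta>0$ these bounds give $B^{2/3}$ in place of $\sqrt B$. (A related task for nearly pure states is studied in \cite{GPS24b}.)

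Our main result removes both weaknesses. Let $\tail_r(\chi)$ be the sum of all but the $r$ largest eigenvalues of $\chi$. This is the trace distance from $\chi$ to the states of rank at most $r$.

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a classical shadows protocol with the following properties.
\begin{enumerate}
\item \emph{Samples.} For every integer $r\ge1$, any number $n\ge C(s+\sqrt{rBs})$ of copies suffices for all states with
\begin{equation}\label{eq:tail}
\tail_r(\chi)\le\max\Big\{\frac{\eps}{16},\ \sqrt{\frac{r^3}{Bs}}\Big\}.
\end{equation}
\item \emph{Measurement.} The measurement depends only on $n,d,\eps$ and uses $\poly(n,\log d)$ gates. It returns a list of $\poly(n)$ stabilizer states, with phases, on $\bigO(\log d)$ qubits each.
\item \emph{Prediction.} Estimating $\tr(O\chi)$ takes $\poly(n,\log d)$ classical time and $\poly(n)$ evaluations of matrix elements $\bra\phi O\ket{\phi'}$ between stabilizer states, each to $\bigO(\log(nd))$ bits.
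\end{enumerate}
\end{theorem}

These matrix elements are computable in polynomial time when $O$ is a linear combination of polynomially many stabilizer code projectors, Pauli operators, or outer products of stabilizer states. For such observables the entire protocol runs in time $\poly(n,\log d)$.

Condition \eqref{eq:tail} holds for every state when $r=\lceil(Bs)^{1/3}\rceil$. Thus the same circuits achieve $\bigO(s+(Bs)^{2/3})$ with no assumption on $\chi$, which is the rate conjectured in \cite{Sve26}. Table~\ref{tab:compare} compares the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|c|}\hline
Protocol & States & Copies & $\poly(n,\log d)$ gates\\\hline
\cite{HKP20} & all & $Bs$ & yes\\
\cite{GLM24} & rank $\le r$ & $\sqrt{rB}\,s$ & not known\\
Eq.~\eqref{eq:prior} & rank $\le r$ & $s+\sqrt{rBs}$ & not known\\
\cite{PSW25} & all & $s+(Bs)^{2/3}\log^{1/3}(2M/\delta)$ & not known\\\hline
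Theorem~\ref{thm:main} & $\tail_r\le\eps/16$ & $s+\sqrt{rBs}$ & yes\\
Theorem~\ref{thm:main} & all & $s+(Bs)^{2/3}$ & yes\\\hline
\end{tabular}
\caption{Upper bounds for classical shadows, up to constant factors. The last two rows describe the same measurement.}
\label{tab:compare}
\end{table}

The form of \eqref{eq:tail} is essentially forced. For a sorted probability vector $\alpha\in\mathbb R^d$, let $\mathcal C(\alpha)$ be the set of states with $\tail_r(\chi)\le\sum_{i>r}\alpha_i$ for all $r$. These classes include bounded rank, approximately bounded rank, and any prescribed decay of the spectral tails. Our protocol is optimal on all of them at once.

\begin{theorem}\label{thm:optimal}
There are universal constants $c,C'>0$ such that the following holds whenever $\eps\le c$, $\delta\le1/6$, $B\le d-1$ and $\log(2M)\le c(d-1)$. Suppose some protocol, which may depend on $\alpha$ and use unlimited time, achieves accuracy $\eps$ on $\mathcal C(\alpha)$ with $n$ copies. Then the protocol of Theorem~\ref{thm:main}, run with accuracy parameter $C'\eps$, achieves that accuracy on $\mathcal C(\alpha)$ with the same $n,\delta,B,M$.
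\end{theorem}

We prove Theorem~\ref{thm:optimal} in Appendix~\ref{app:lower} by a reduction to the lower bound of \cite{Sve26}. Theorem~\ref{thm:main} does not depend on that bound.

\subsection{Proof overview and technical contributions}

\paragraph{Trimming the Young diagram}
Measuring $\chi^{\otimes n}$ in the Schur basis gives a partition $\lambda\vdash n$. If $\lambda$ has $k$ rows, the remaining state extends to the symmetric subspace of $(\C^d\otimes\C^k)^{\otimes n}$. This is the quasi-purification of \cite{PSTW25}. The observable becomes $A=O\otimes I_k$, with $\tr(A^2)\le kB$, so every row has the same cost however few boxes it holds.

We therefore delete the bottom rows first. As in \cite{CEM99,GLM24}, we may overwrite the permutation register. We use this freedom to place the unwanted boxes on the last qudits, which we discard. Removing $\eps n/8$ boxes shifts the empirical mean of any observable by at most $\eps/8$. It also eliminates the rows created by a light spectral tail.

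\paragraph{Dilution and Clifford measurements}
It remains to measure a symmetric state efficiently. For intuition, suppose we had $n$ copies of $(\ket\bot+\ket\psi)/\sqrt2$, where $\ket\bot$ is a known ``empty'' state. A Hadamard test with a random Clifford unitary turns each copy into a scaled stabilizer vector $v_i$ with mean $\psi/2$ and covariance $\bigO(1)\cdot I$. The average of $v_i^\dagger Av_j$ over pairs then has variance $\bigO(1/n+\tr(A^2)/n^2)$, as the joint measurement of \cite{GPS24a} does.

To obtain this interference, we scatter the input registers among $N$ slots, in uniform superposition over the choice of occupied slots. The fact that copies of $\psi$ can simulate superpositions of $\psi$ and $\bot$, up to a common random phase, is known from query complexity \cite{Kre21}. A quadratic estimator appears in \cite{GPS24a} for single-copy measurements. Our measurement can also be viewed as a discrete form of heterodyne detection, which is connected to Hayashi's and Keyl's measurements in \cite{YOPG26,Rub26}. The point here is that a short sum of stabilizer vectors takes the place of the dense Gaussian outcome.

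\paragraph{Concentration without independence}
The outcomes $v_i$ are not independent, because the symmetric state need not be a mixture of tensor powers. Stabilizer vectors also have heavy tails. A median over separate batches would handle both issues, but would worsen the dependence on $\log(M/\delta)$. We instead clip each term of the estimator and view the estimator as a multiplication operator on the wave function of the outcomes. This operator changes at most two slots at a time. Its $2p$th moment is therefore controlled by its norm on states within $2p$ changes of the input, which we bound directly.

\subsection{Discussion and open problems}
We take $N=n^4$ slots and have not optimized the constants or the polynomial running time. The large value of $N$ is used only to control error terms in the high moments. Can the same guarantee be obtained with nearly $n$ stabilizer states? It would also be useful to avoid the Schur transform, which is the most elaborate part of the circuit.

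Theorem~\ref{thm:optimal} concerns upper bounds on the spectral tails. Knowing the spectrum exactly can help more, since a flat spectrum of rank $d$ determines the state. We leave the complexity of that variant open.

\section{Preliminaries}
We assume $0<\eps\le1$, $0<\delta\le1/2$ and $B\ge1$. By padding, we take $d\ge2$ to be a power of two when describing our protocol. Logarithms are natural. Let $\obs(B)$ be the set of Hermitian $O$ with $\|O\|_\infty\le1$ and $\tr(O^2)\le B$.

\begin{definition}[Classical shadows task]
A protocol measures $\chi^{\otimes n}$, then receives $O_1,\dots,O_M\in\obs(B)$ and computes estimates $\hat o_1,\dots,\hat o_M$ from the classical outcome. It achieves accuracy $\eps$ on a set of states if, for every $\chi$ in the set and every fixed list of observables,
\[
\Pr\big[\max_i|\hat o_i-\tr(O_i\chi)|\le\eps\big]\ge1-\delta .
\]
\end{definition}

For a Hermitian operator $A$ on one register, let $\Sigma_m(A)$ be the sum of its copies on $m$ registers. For a state $\sigma$ on $m$ registers, let $\dev_\sigma(A,\theta,\Delta)$ be the probability that measuring $\Sigma_m(A)$ gives a value outside $[\theta-\Delta,\theta+\Delta]$.

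\subsection{Representation theory}
Schur--Weyl duality gives $(\C^d)^{\otimes n}\cong\bigoplus_\lambda\mathcal Q^d_\lambda\otimes\mathcal P_\lambda$. The sum is over partitions $\lambda\vdash n$ with at most $d$ rows, and $\mathcal Q^d_\lambda$ and $\mathcal P_\lambda$ are irreps of $\mathrm U(d)$ and $\mathrm S_n$. Write $\Pi_\lambda$ for the projector onto the $\lambda$ summand, and $\lambda_{>k}=\sum_{i>k}\lambda_i$.

We use Young's orthogonal basis of $\mathcal P_\lambda$, which is indexed by standard tableaux. In this basis permutations act by real orthogonal matrices. If the entries $1,\dots,m$ of a tableau $t$ fill the shape $\mu$, then $\ket t$ lies in a copy of $\mathcal P_\mu$ under the subgroup $\mathrm S_m$.

\begin{fact}[Schur transform \cite{Har05,BFG25}]\label{fact:schur}
The change of basis above, with $\mathcal P_\lambda$ in Young's basis, can be implemented to error $\zeta$ with $\poly(n,\log d,\log(1/\zeta))$ gates.
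\end{fact}

\begin{fact}[Law of $\lambda$; see \cite{OW16} and \cite{Gre74}]\label{fact:rsk}
Let $\chi$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_d$. The outcome of $\{\Pi_\lambda\}$ on $\chi^{\otimes n}$ is distributed as the RSK shape of a word of $n$ independent letters with law $\alpha$. The number of boxes in the first $c$ rows of this shape is the largest total length of $c$ disjoint weakly increasing subsequences. The same holds for columns and strictly decreasing subsequences.
\end{fact}

\begin{fact}[{Random purification \cite{TWZ25}; \cite[Theorem~1.1]{PSTW25}}]\label{fact:purify}
For $k\le d$ and $m\ge1$ there is a channel $\Lambda$ such that $\Lambda(\rho^{\otimes m})=\E\,(\ket\psi\bra\psi)^{\otimes m}$ for all $\rho$ of rank at most $k$. Here $\psi\in\C^d\otimes\C^k$ is a uniformly random purification of $\rho$. The channel can be implemented to diamond distance $\zeta$ with $\poly(m,\log d,\log(1/\zeta))$ gates.
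\end{fact}

\subsection{Random stabilizer vectors}\label{sec:stab}
Let $D=2^q$, and fix one circuit for each $q$-qubit Clifford unitary modulo phase. Let $\nu$ be the uniform distribution on tuples $(U,b,y,x)$, where $U$ is one of these circuits, $b,y\in\{0,1\}$ and $x\in\{0,1\}^q$. Each tuple defines a vector
\[
v=(-1)^y\,\mathrm i^b\sqrt D\;U^\dagger\ket x ,
\]
and we use $v$ to denote the tuple as well. The law of the vector is invariant under multiplication by $\mathrm i$. Stabilizer states form a projective $3$-design \cite{KG15}, so for every $Y\succeq0$,
\begin{equation}\label{eq:moments}
\E_\nu v=0,\qquad \E_\nu vv^{\mathsf T}=0,\qquad \E_\nu vv^\dagger=I,\qquad \E_\nu(v^\dagger Yv)^3\le6(\tr Y)^3 .
\end{equation}
Indeed, the last expectation is $\frac{D^2}{(D+1)(D+2)}\big((\tr Y)^3+3\tr Y\tr (Y^2)+2\tr (Y^3)\big)$.

Random Clifford circuits can be sampled in time $\poly(q)$ \cite{KS14}. Clifford gates, Pauli projections and inner products of stabilizer states can be computed, including phases, in time $\poly(q)$ \cite{BBC19}.

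\section{Building classical shadows}

\subsection{The algorithm}
Let $t_\lambda$ be the standard tableau of shape $\lambda$ that is filled row by row.

\begin{algorithm}[H]
\caption{Diluted Clifford shadows}\label{alg:main}
\begin{algorithmic}[1]
\Require A state on $n\ge2$ qudits and an accuracy $\eps$.
\Statex \emph{Step 1: Trimming and purification}
\State Apply the Schur transform and measure $\lambda$.
\State Let $k\in\{1,2,4,\dots\}$ be least with $\lambda_{>k}\le\eps n/8$. Set $m=n-\lambda_{>k}$.
\State Replace the $\mathcal P_\lambda$ register by $\ket{t_\lambda}$ and undo the Schur transform.\label{line:reset}
\State Discard the last $n-m$ qudits and permute the others uniformly at random.\label{line:discard}
\State Apply the channel $\Lambda$ of Fact~\ref{fact:purify}, obtaining $m$ registers of dimension $D=dk$.
\Statex \emph{Step 2: Diluted Clifford measurement}
\State Scatter the registers among $N=n^4$ slots and measure each slot (Section~\ref{sec:dilute}).
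\State \Return $k$ and the outcomes $v_1,\dots,v_N$.
\end{algorithmic}
\end{algorithm}

Note that $k\le\min\{d,2n\}$ and $1\le m\le n$. Given $O\in\obs(B)$, set $A=O\otimes I_k$ and $\beta=kB$, and define
\begin{equation}\label{eq:estimator}
\begin{gathered}
T=3\sqrt{n\beta},\qquad h_0(v,v')=v^\dagger Av'+v'^\dagger Av,\qquad h=\max\{-T,\min\{T,h_0\}\},\\
X=\frac1N\sum_{i<j}h(v_i,v_j).
\end{gathered}
\end{equation}
The estimate of $\tr(O\chi)$ is $X/n$. We first analyze the exact algorithm, and account for circuit and rounding errors in Section~\ref{sec:combine}.

\subsection{Step 1: Trimming and purification}

\begin{lemma}\label{lem:trim}
On any input state $\tau$ and outcome $\lambda$, Step 1 produces a state $\sigma_\lambda$ supported on $\Sym^m(\C^d\otimes\C^k)$. For every Hermitian $O$ with $\|O\|_\infty\le1$, and all $\theta\in\mathbb R$ and $\Delta\ge0$,
\[
\E_\lambda\dev_{\sigma_\lambda}(O\otimes I_k,\theta,\Delta+\eps n/8)\le\dev_\tau(O,\theta,\Delta).
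\]
\end{lemma}
\begin{proof}
Let $\tau_\lambda$ and $\omega$ be the states after lines \ref{line:reset} and \ref{line:discard}. The spectral projectors of $\Sigma_n(O)$ commute with permutations, so they have the form $\bigoplus_\lambda Z_\lambda\otimes I$. Hence $\E_\lambda\dev_{\tau_\lambda}(O,\theta,\Delta)=\dev_\tau(O,\theta,\Delta)$. The operators $\Sigma_m(O)\otimes I$ and $\Sigma_n(O)$ commute, and their difference has norm at most $n-m\le\eps n/8$. Permuting the first $m$ qudits does not affect $\Sigma_m(O)$. Therefore
\[
\dev_\omega(O,\theta,\Delta+\eps n/8)\le\dev_{\tau_\lambda}(O,\theta,\Delta).
\]

It remains to show that $\sigma_\lambda=\Lambda(\omega)$ is supported on the symmetric subspace and has marginal $\omega$. Let $\mu\vdash m$ consist of the first $k$ rows of $\lambda$. The entries $1,\dots,m$ of $t_\lambda$ fill $\mu$, so $\omega$ is supported on $\Pi_\mu$. Since $\omega$ is permutation invariant, it equals $\omega'\otimes I/\dim\mathcal P_\mu$ for a state $\omega'$ on $\mathcal Q^d_\mu$.

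As $\mu$ has at most $k$ rows, $(\C^k)^{\otimes m}$ has a summand $\mathcal Q^k_\mu\otimes\mathcal P_\mu$. Take the tensor product of $\omega'$, any state on $\mathcal Q^k_\mu$, and the maximally entangled state proportional to $\sum_t\ket t\ket t$ on the two copies of $\mathcal P_\mu$. The last vector is fixed by simultaneous permutations, because they act by real orthogonal matrices. We have thus extended $\omega$ to a state on $\Sym^m(\C^d\otimes\C^k)$.

Operators on the symmetric subspace are spanned by the states $(\ket\psi\bra\psi)^{\otimes m}$ \cite{Har13}. Taking a partial trace shows that $\omega$ is a linear combination of states $\rho^{\otimes m}$ with $\rho$ of rank at most $k$. By Fact~\ref{fact:purify}, $\Lambda$ maps each of these to an extension supported on the symmetric subspace. By linearity it does the same for $\omega$.
\end{proof}

The spectrum of $\chi$ matters only through the size of $k$.

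\begin{lemma}\label{lem:rows}
Let the input be $\chi^{\otimes n}$, let $r\ge1$, and put $\eta=\tail_r(\chi)$.
\begin{enumerate}
\item[(a)] If $\eta\le\eps/16$, then $k\le2r$ with probability at least $1-e^{-\eps n/48}$.
\item[(b)] For any $\eta$, we have $k\le4r+8\sqrt{\eta n}$ with probability at least $1-e^{-\eps n/48}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the random word of Fact~\ref{fact:rsk}, and call a letter \emph{rare} if it exceeds $r$.

(a) The other letters form $r$ constant subsequences, so $\lambda_{>r}$ is at most the number of rare letters. This number is binomial with mean at most $\eps n/16$. By the Chernoff bound it exceeds $\eps n/8$ with probability at most $e^{-\eps n/48}$. Rounding $r$ up to a power of two gives the claim.

(b) Put $j=\lfloor4\sqrt{\eta n}\rfloor+1$ and $u=\lceil\eps n/8\rceil$. Suppose $\lambda_{>r+j}\ge u$, and let $c\ge1$ be the number of columns longer than $r+j$. These columns contain at least $c(r+j)+u$ boxes. A strictly decreasing subsequence has at most $r$ letters that are not rare. Hence there are $c$ disjoint strictly decreasing subsequences of rare letters with total length exactly $w=cj+u$.

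A fixed set of $a$ positions carries strictly decreasing rare letters with probability at most $\eta^a/a!$, and disjoint sets of positions are independent. For fixed $c$, a union bound gives probability at most
\[
\sum_{a_1+\dots+a_c=w}\ \prod_{i=1}^c\frac{(\eta n)^{a_i}}{(a_i!)^2}
\le(\eta n)^w\Big(\frac{c^w}{w!}\Big)^2
\le\Big(\frac{e^2\eta n}{j^2}\Big)^w\le2^{-w}.
\]
Here we bounded a sum of squares by the square of the sum, and then used $w!\ge(w/e)^w$ and $w\ge cj$. Summing over $c\ge1$ gives $\Pr[\lambda_{>r+j}\ge u]\le2^{-u}\le e^{-\eps n/48}$. Outside this event, $k\le2(r+j)\le4r+8\sqrt{\eta n}$.
\end{proof}

\subsection{Step 2: Diluted Clifford measurement}\label{sec:dilute}
A \emph{slot} consists of a flag qubit and $q=\log_2D$ data qubits. We encode $\C\ket\bot\oplus\C^D$ in a slot by $\ket\bot=\ket0\ket+^{\otimes q}$ and $w\mapsto\ket1\ket w$. Scattering is the isometry
\[
J\Psi=\binom Nm^{-1/2}\sum_{S\subseteq[N],\ |S|=m}\Psi_S\otimes\ket\bot^{\otimes([N]\setminus S)},
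\]
where $\Psi_S$ places the $m$ registers in the slots of $S$ in order.

To implement $J$, prepare all data qubits in $\ket+$ and the flags in the uniform superposition over strings of weight $m$ \cite{BE19}. For each $a\le m$ and $i\le N$, swap register $a$ with the data of slot $i$, controlled on flag $i$ being the $a$th raised flag. The control is computed and uncomputed reversibly. The input registers end in the fixed state $\ket+^{\otimes qm}$, and the circuit has size $\poly(N,q)$.

To measure a slot, draw fresh uniform $U$ and $b$. Apply $(-\mathrm i)^bU$ to the data, controlled on the flag, and then apply a Hadamard gate to the flag. Measure the flag and the data to get $y$ and $x$. The outcome is the tuple $v=(U,b,y,x)$ of Section~\ref{sec:stab}.

\begin{lemma}\label{lem:wave}
Define $W\colon\C\ket\bot\oplus\C^D\to L^2(\nu)$ by $W(z\ket\bot+w)(v)=z+v^\dagger w$. Then $W$ is an isometry. On input $\Psi\in\Sym^m(\C^D)$, the outcomes $(v_1,\dots,v_N)$ have density $|F|^2$ with respect to $\nu^{\otimes N}$, where $F=W^{\otimes N}J\Psi$. The function $F$ is symmetric in its $N$ arguments.
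\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:moments}. Given $U$ and $b$, the amplitude of $(y,x)$ on input $z\ket\bot+w$ is
\[
\frac1{\sqrt2}\Big(\frac z{\sqrt D}+(-1)^y(-\mathrm i)^b\bra xU\ket w\Big)=\frac{z+v^\dagger w}{\sqrt{2D}}.
\]
There are $2D$ pairs $(y,x)$, so taking tensor products gives the stated density. Finally, a permutation of the slots permutes the sets $S$ and reorders the registers of $\Psi$. Since $\Psi$ is symmetric, this fixes $J\Psi$.
\end{proof}

\subsection{Concentration of the estimator}
The next proposition says that $X$ imitates a direct measurement of $\Sigma_m(A)$ on any symmetric state, although Step 2 does not know $A$.

\begin{proposition}\label{prop:conc}
Let $n\ge2$, and let $1\le m,p\le n$ be integers. Apply Step 2 with $N=n^4$ to a state $\sigma$ on $\Sym^m(\C^D)$. Let $A$ be Hermitian with $\|A\|_\infty\le1$ and $\tr(A^2)\le\beta$, where $\beta>0$, and define $X$ by \eqref{eq:estimator}. Then for all $\theta\in\mathbb R$ and $\Delta\ge0$,
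\[
\Pr\Big[|X-\theta|>2\Delta+120\sqrt{p(n+\beta)}\Big]\le2\cdot4^{-p}+2\dev_\sigma(A,\theta,\Delta).
\]
\end{proposition}

The proof uses Hoeffding's orthogonal decomposition of $L^2(\nu^{\otimes N})$ and collective ladder operators of Holstein--Primakoff type. It also needs two elementary estimates, which are proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:clip}
The clipping error $\gamma:=\|h-h_0\|_{L^2(\nu\otimes\nu)}$ is at most $\sqrt\beta/n$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let a Hilbert space be an orthogonal sum of sectors, and let $Z=\sum_eZ_e$. Suppose each $Z_e$ has norm at most $z$, maps one source sector into one target sector, and vanishes on all other sectors. If each sector is the source of at most $d_1$ terms and the target of at most $d_2$ terms, then $\|Z\|_\infty\le z\sqrt{d_1d_2}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
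Both sides are affine in $\sigma$, so assume that $\sigma$ is a pure state $\Psi$. Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ is the projection onto the spectral subspace of $\Sigma_m(A)$ for $[\theta-\Delta,\theta+\Delta]$. Both parts are symmetric, and $\|\Psi_1\|^2=\dev_\sigma(A,\theta,\Delta)$. Put
\[
F_0=W^{\otimes N}J\Psi_0,\qquad\kappa=\Delta+60\sqrt{p(n+\beta)} .
\]
We regard $X$ as a multiplication operator on $L^2(\nu)^{\otimes N}$. By Lemma~\ref{lem:wave} and Markov's inequality,
\[
\Pr[|X-\theta|>2\kappa]\le2(2\kappa)^{-2p}\|(X-\theta)^pF_0\|^2+2\|\Psi_1\|^2 .
\]
It therefore suffices to prove $\|(X-\theta)^pF_0\|\le\kappa^p$.

\paragraph{Configurations}
Write $A=\sum_ao_ae_ae_a^\dagger$ in an orthonormal eigenbasis, and set $f_a(v)=v^\dagger e_a$. By \eqref{eq:moments}, the constant function $\one$, the \emph{signal} functions $f_a$ and the \emph{conjugate} functions $\bar f_a$ are orthonormal. Extend them to an orthonormal basis of $L^2(\nu)$.

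Let $K_0$ and $K$ be the integral operators on $L^2(\nu)$ with kernels $h_0$ and $h$. Then
\begin{equation}\label{eq:kernel}
h_0=\sum_ao_a(f_a\otimes\bar f_a+\bar f_a\otimes f_a),\qquad
K_0=\sum_ao_a\big(\ket{f_a}\bra{f_a}+\ket{\bar f_a}\bra{\bar f_a}\big),
\end{equation}
and $\|K-K_0\|_\infty\le\gamma$. Both kernels are real, symmetric, and odd in each vector argument. In particular they have mean zero in each argument, so $K\one=K_0\one=0$.

A \emph{configuration} is a tensor product of $N$ basis functions. A slot is \emph{empty} if it holds $\one$, and \emph{occupied} otherwise. The \emph{value} of a configuration is its eigenvalue under $\Sigma_N(K_0)$. Call a configuration \emph{good} if it has $m$ signal slots, $N-m$ empty slots, and value within $\Delta$ of $\theta$. Let $\mathcal F_t$ be the span of the configurations that differ from some good configuration in at most $t$ slots. Then $F_0\in\mathcal F_0$, and any operator acting on two slots maps $\mathcal F_t$ into $\mathcal F_{t+2}$. Every configuration in $\mathcal F_{2p}$ has
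\begin{itemize}
\item at most $\ell:=3n$ occupied slots,
\item at most $2p$ conjugate slots, and
\item value within $\Delta+4p$ of $\theta$.
\end{itemize}
We will show that
\begin{equation}\label{eq:onestep}
\|(X-\theta)G\|\le\kappa\qquad\text{for every symmetric unit vector }G\in\mathcal F_{2p-2}.
\end{equation}
For $t<p$, the function $(X-\theta)^tF_0$ is symmetric and lies in $\mathcal F_{2t}$. Thus $p$ applications of \eqref{eq:onestep} will finish the proof.

\paragraph{Splitting the estimator}
Let $P=\ket\one\bra\one$ and $Q=I-P$, and let $\mathcal N=\Sigma_N(Q)$ count occupied slots. Subscripts $i,j$ indicate the slots on which an operator acts. Insert $I=P+Q$ in slots $i$ and $j$, before and after multiplication by $h(v_i,v_j)$. A block in which one of these slots is empty both before and after vanishes, because $h$ has mean zero in that argument. In each remaining block, each of the two slots is filled, is emptied, or stays occupied. Hence
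\[
X=X_{\rm hop}+X_++X_+^\dagger+X_{\rm stay}.
\]
Here $X_{\rm hop}$ fills one slot and empties the other. The term $X_+=\frac1N\sum_{i<j}(\ket h\bra{\one\otimes\one})_{ij}$ fills both, and its adjoint empties both. The term $X_{\rm stay}$ collects the blocks in which at least one of the two slots stays occupied. Let $R$ be defined as $X_+$ is, with $h_0$ in place of $h$.

\paragraph{Bounding $X_{\rm hop}$}
The block that fills slot $i$ and empties slot $j$ sends $\one\otimes f$ to $Kf\otimes\one$ for mean-zero $f$. It therefore equals $K_iP_j\,\mathrm{Swap}_{ij}$. The swap fixes $G$, and $P_iK_i=0$. So
\[
X_{\rm hop}G=\frac1N\sum_{i\ne j}P_jK_iG=\Big(I-\frac{\mathcal N}N\Big)\Sigma_N(K)\,G .
\]
It follows that
\[
(X_{\rm hop}-\theta)G=(\Sigma_N(K_0)-\theta)G-\frac{\mathcal N}N\Sigma_N(K_0)G+\Big(I-\frac{\mathcal N}N\Big)\Sigma_N(K-K_0)G .
\]
The operators $K_0$ and $K-K_0$ annihilate an empty slot and keep an occupied slot occupied. The three terms thus have norms at most $\Delta+4p$, $\ell^2/N$ and $\ell\gamma$. By Lemma~\ref{lem:clip} and $p\le n$,
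\begin{equation}\label{eq:hop}
\|(X_{\rm hop}-\theta)G\|\le\Delta+4p+3+3\sqrt\beta\le\Delta+10\sqrt{p(n+\beta)} .
\end{equation}

\paragraph{Bounding $R$ and $R^\dagger$}
Set $c_a=N^{-1/2}\sum_i(\ket\one\bra{f_a})_i$. By \eqref{eq:kernel},
\[
R=\frac1{\sqrt N}\sum_jR^{(j)},\qquad R^{(j)}=\sum_ao_a\,(\ket{\bar f_a}\bra\one)_j\,c_a^\dagger ,
\]
where the terms with $i=j$ vanish because $f_a\perp\one$. Let $H\in\mathcal F_{2p}$ be a unit vector. Every configuration appearing in $R^{(j)}H$ has at most $2p+1$ conjugate slots, and $j$ is one of them. So each configuration appears for at most $2p+1$ values of $j$. Apply Cauchy--Schwarz to each coefficient, and then use the orthogonality of the $\bar f_a$:
\[
\|RH\|^2\le\frac{2p+1}N\sum_j\|R^{(j)}H\|^2\le(2p+1)\sum_ao_a^2\|c_a^\dagger H\|^2 .
\]
Next,
\[
c_ac_a^\dagger-c_a^\dagger c_a=\frac1N\sum_i(P-\ket{f_a}\bra{f_a})_i\preceq I,
\]
so $\|c_a^\dagger H\|^2\le1+\|c_aH\|^2$. Cauchy--Schwarz also gives
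\[
\sum_a\|c_aH\|^2\le\sum_{a,i}\|(\ket\one\bra{f_a})_iH\|^2\le\langle H,\mathcal NH\rangle\le\ell .
\]
Since $\sum_ao_a^2\le\beta$ and $o_a^2\le1$, we obtain $\|RH\|^2\le(2p+1)(\beta+\ell)\le9p(n+\beta)$.

For the adjoint, note that $R^\dagger G\in\mathcal F_{2p}$. Hence $\|R^\dagger G\|^2=\langle G,RR^\dagger G\rangle\le3\sqrt{p(n+\beta)}\,\|R^\dagger G\|$. Altogether,
\begin{equation}\label{eq:pair}
\|RG\|+\|R^\dagger G\|\le6\sqrt{p(n+\beta)} .
\end{equation}

\paragraph{Bounding the remaining terms}
Divide $L^2(\nu)^{\otimes N}$ into sectors according to the set of occupied slots. Since $G\in\mathcal F_{2p-2}$, we need only source sectors with at most $\ell-2$ occupied slots. Their targets have at most $\ell$. Apply Lemma~\ref{lem:count}, with one term for each choice of source sector and the two slots acted on. Using $|h|\le T$ in the last three rows, we have the following parameters.
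\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
Operator & $z$ & $d_1$ & $d_2$\\\hline
$X_+-R$ & $\gamma/N$ & $N^2/2$ & $\ell^2/2$\\
$X_+^\dagger-R^\dagger$ & $\gamma/N$ & $\ell^2/2$ & $N^2/2$\\
one slot stays, one is filled & $T/N$ & $\ell N$ & $\ell^2$\\
one slot stays, one is emptied & $T/N$ & $\ell^2$ & $\ell N$\\
both slots stay & $T/N$ & $\ell^2/2$ & $\ell^2/2$
\end{tabular}
\end{center}
With $\ell=3n$, $N=n^4$, $T=3\sqrt{n\beta}$ and $n\ge2$, their total contribution is at most
\begin{equation}\label{eq:rest}
\gamma\ell+\frac{2T\ell^{3/2}}{\sqrt N}+\frac{T\ell^2}{2N}\le(3+32+5)\sqrt\beta .
\end{equation}
Adding \eqref{eq:hop}, \eqref{eq:pair} and \eqref{eq:rest} gives $\|(X-\theta)G\|\le\Delta+56\sqrt{p(n+\beta)}$. This proves \eqref{eq:onestep}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:combine}

\paragraph{Samples}
Take $C=10^7$. Put $L=\log(2M/\delta)=\eps^2s$ and $p=\lceil\log_4(16M/\delta)\rceil$, so that $p\le3L\le n$. Fix $O\in\obs(B)$ and let $\theta=n\tr(O\chi)$. Measuring $\Sigma_n(O)$ on $\chi^{\otimes n}$ gives a sum of independent variables in $[-1,1]$. By Hoeffding's inequality and $\eps^2n\ge CL$,
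\[
\dev_{\chi^{\otimes n}}(O,\theta,\eps n/8)\le2e^{-\eps^2n/128}\le\frac{\delta}{16M}.
\]
Apply Proposition~\ref{prop:conc} to each $\sigma_\lambda$ with $\Delta=\eps n/4$ and $\beta=kB$. Average over $\lambda$ using Lemma~\ref{lem:trim}, and take a union bound over the observables. With probability at least $1-\delta/4$, all $M$ estimates satisfy
\begin{equation}\label{eq:errorbar}
\Big|\frac Xn-\tr(O\chi)\Big|\le\frac\eps2+\frac{120\sqrt{p(n+kB)}}n .
\end{equation}

Let $\eta=\tail_r(\chi)$. If $\eta\le\eps/16$, use Lemma~\ref{lem:rows}(a). Otherwise \eqref{eq:tail} gives $\sqrt\eta\,Bs\le(rBs)^{3/4}$, and we use Lemma~\ref{lem:rows}(b). In both cases, except with probability $e^{-\eps n/48}\le\delta/4$,
\[
kBs\le4rBs+8\sqrt n\,(rBs)^{3/4}\le(4C^{-2}+8C^{-3/2})n^2\le12n^2/C .
\]
Since also $sn\le n^2/C$, we get $p(n+kB)\le3\eps^2(sn+kBs)\le39\eps^2n^2/C$. The right side of \eqref{eq:errorbar} is then at most $3\eps/4$.

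\paragraph{Measurement}
Algorithm~\ref{alg:main} uses only $n$, $d$ and $\eps$. By Facts~\ref{fact:schur} and~\ref{fact:purify} and Section~\ref{sec:dilute}, it can be implemented with $\poly(n,\log d)$ gates so that the law of the outcome changes by at most $2^{-n}\le\delta/4$ in total variation. The shadow consists of $n^4$ tuples, each describing a stabilizer state and a phase on $\log_2(dk)\le2\log_2d$ qubits.

\paragraph{Prediction}
For $a\in[k]$, the vector $v_{i,a}=(I\otimes\bra a)v_i$ is a scalar multiple of a stabilizer state, possibly zero. The scalar and the state are computable in time $\poly(\log d)$. Since
\[
v_i^\dagger(O\otimes I_k)v_j=\sum_{a=1}^kv_{i,a}^\dagger\,O\,v_{j,a},
\]
computing $X$ takes at most $kN^2\le2n^9$ matrix elements of $O$. Each $v_{i,a}$ has norm at most $\sqrt{dk}$, and clipping is $1$-Lipschitz. So $\bigO(\log(nd))$ bits of precision keep the rounding error in $X/n$ below $1/(4n)\le\eps/4$. The total error is at most $\eps$, and the total failure probability is less than $\delta$. \qed

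\begin{note}
Lemma~\ref{lem:trim} and Proposition~\ref{prop:conc} do not assume identical copies. In the population task of \cite{GLM24}, the input is a product of pure states from one $r$-dimensional subspace and the target is their average. There $\lambda$ has at most $r$ rows, and Hoeffding's inequality still applies. The same proof solves that task with $\bigO(s+\sqrt{rBs})$ registers and the same running time.
\end{note}

\begin{thebibliography}{PSTW25}\small
\bibitem[Aar18]{Aar18} S.~Aaronson. Shadow tomography of quantum states. \emph{STOC}, 2018.
\bibitem[BBC+19]{BBC19} S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and M.~Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. \emph{Quantum} 3:181, 2019.
\bibitem[BE19]{BE19} A.~B\"artschi and S.~Eidenbenz. Deterministic preparation of Dicke states. \emph{FCT}, 2019.
\bibitem[BFG+25]{BFG25} A.~Burchardt, J.~Fei, D.~Grinko, M.~Larocca, M.~Ozols, S.~Timmerman, and V.~Visnevskyi. High-dimensional quantum Schur transforms. arXiv:2509.22640.
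\bibitem[CEM99]{CEM99} J.~I.~Cirac, A.~K.~Ekert, and C.~Macchiavello. Optimal purification of single qubits. \emph{Phys.\ Rev.\ Lett.} 82:4344, 1999.
\bibitem[EPGM26]{EPGM26} Efficient pretty good measurements. arXiv:2612.07952.
\bibitem[GLM24]{GLM24} D.~Grier, S.~Liu, and G.~Mahajan. Improved classical shadows from local symmetries in the Schur basis. arXiv:2405.09525.
\bibitem[GPS24a]{GPS24a} D.~Grier, H.~Pashayan, and L.~Schaeffer. Sample-optimal classical shadows for pure states. \emph{Quantum} 8, 2024. arXiv:2211.11810.
\bibitem[GPS24b]{GPS24b} D.~Grier, H.~Pashayan, and L.~Schaeffer. Principal eigenstate classical shadows. \emph{COLT}, 2024.
\bibitem[Gre74]{Gre74} C.~Greene. An extension of Schensted's theorem. \emph{Adv.\ Math.} 14:254--265, 1974.
\bibitem[Har05]{Har05} A.~W.~Harrow. \emph{Applications of coherent classical communication and the Schur transform to quantum information theory}. PhD thesis, MIT, 2005.
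\bibitem[Har13]{Har13} A.~W.~Harrow. The church of the symmetric subspace. arXiv:1308.6595.
\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16:1050--1057, 2020.
\bibitem[KG15]{KG15} R.~Kueng and D.~Gross. Qubit stabilizer states are complex projective 3-designs. arXiv:1510.02767.
\bibitem[Kre21]{Kre21} W.~Kretschmer. The quantum supremacy Tsirelson inequality. \emph{Quantum} 5:560, 2021.
\bibitem[KS14]{KS14} R.~Koenig and J.~A.~Smolin. How to efficiently select an arbitrary Clifford group element. \emph{J.\ Math.\ Phys.} 55:122202, 2014.
\bibitem[OW16]{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem[PSTW25]{PSTW25} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
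\bibitem[PSW25]{PSW25} A.~Pelecanos, J.~Spilecki, and J.~Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.
\bibitem[Rub26]{Rub26} R.~Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.
\bibitem[Sve26]{Sve26} P.~Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.
\bibitem[TWZ25]{TWZ25} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622.
\bibitem[YOPG26]{YOPG26} S.~Yoshida, K.~Okigami, P.~M.~Posta, and D.~Grinko. Optimal learning of covariant quantum states and channels. arXiv:2609.39280.
\end{thebibliography}

\appendix
\section{Omitted proofs for the concentration bound}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $v,v'$ be independent with law $\nu$. Apply \eqref{eq:moments} first to $v$ with $Y=Av'v'^\dagger A$, and then to $v'$ with $Y=A^2$:
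\[
\E|v^\dagger Av'|^6\le6\,\E(v'^\dagger A^2v')^3\le36\beta^3 .
\]
Thus $(\E h_0^6)^{1/2}\le48\beta^{3/2}$. For $x\ge0$ we have $\max\{x-T,0\}\le4x^3/(27T^2)$. Therefore
\[
\gamma\le\frac{4\cdot48\,\beta^{3/2}}{27\cdot9\,n\beta}\le\frac{\sqrt\beta}n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
This is the block form of Schur's test. Let $G_e$ be the component of a vector $G$ in the source sector of $Z_e$. Cauchy--Schwarz within each target sector gives
\[
\|ZG\|^2\le d_2\sum_e\|Z_eG\|^2\le d_2z^2\sum_e\|G_e\|^2\le d_1d_2z^2\|G\|^2 .\qedhere
\]
\end{proof}

\section{Lower bound for every spectral profile}\label{app:lower}
We use the following form of the lower bound for exact rank.

\begin{fact}[{\cite[Theorem~3.2]{Sve26}}]\label{fact:lower}
There is a universal $c_0\in(0,1/2]$ with the following property. Suppose $d\ge2$, $1\le r,B\le d$, $\eps\le c_0$, $\delta\le1/3$ and $\log(2M)\le c_0d$. Then any protocol achieving accuracy $\eps$ on all states of rank at most $r$ uses at least $c_0\big(s+\min\{\sqrt{rBs},(Bs)^{2/3}\}\big)$ copies.
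\end{fact}

The cited theorem bounds the Frobenius norm only for the traceless part $O_0$ of each observable. A protocol for $\obs(B)$ solves that version with accuracy $2\eps$ by querying $O_0/2$, so the difference affects only $c_0$.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Set $C'=12C/c_0$ and $c=1/C'$. Write $\eta_r=\sum_{i>r}\alpha_i$, and let $r_*\le d$ be the least positive integer with
\[
\eta_{r_*}\le\max\Big\{\frac{2\eps}{c_0},\ \sqrt{\frac{r_*^3}{Bs}}\Big\}.
\]
We first show that the assumed protocol must have
\begin{equation}\label{eq:lower}
n\ge\frac{c_0}{12}\big(s+\sqrt{r_*Bs}\big).
\end{equation}
The class $\mathcal C(\alpha)$ contains all pure states, so Fact~\ref{fact:lower} gives $n\ge c_0(s+\sqrt{Bs})$. This settles the case $r_*=1$.

Otherwise put $r=r_*-1$ and $\eta=\eta_r$. By minimality, $\eta>2\eps/c_0$ and $\eta>\sqrt{r^3/(Bs)}$. For a state $\rho$ of rank at most $r$ on $\C^{d-1}$, let
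\[
\chi=\eta\rho+(1-\eta)\ket d\bra d .
\]
For $1\le j\le r$ we have $\tail_j(\chi)\le\eta\le\eta_j$, and for $j>r$ we have $\tail_j(\chi)=0$. So $\chi\in\mathcal C(\alpha)$.

We can prepare $\chi^{\otimes n}$ by tossing $n$ coins, which consumes $Z\sim\mathrm{Bin}(n,\eta)$ copies of $\rho$. Since $\E e^Z\le e^{2\eta n}$, we have $Z\le2\eta n+\log(1/\delta)$ except with probability $\delta$. We abort in the exceptional case. Because $\tr((O\oplus0)\chi)=\eta\tr(O\rho)$, this gives a protocol for $\rho$ with accuracy $\eps/\eta\le c_0$ and failure probability $2\delta\le1/3$. Its value of the parameter $s$ is $\eta^2\eps^{-2}\log(M/\delta)\ge\eta^2s/2$. Fact~\ref{fact:lower} in dimension $d-1$ yields
\[
2\eta n+\log(1/\delta)\ge\frac{c_0}2\Big(\eta^2s+\min\big\{\eta\sqrt{rBs},\ \eta^{4/3}(Bs)^{2/3}\big\}\Big).
\]
The first lower bound on $\eta$ gives $c_0\eta^2s/2\ge\log(1/\delta)$. The second shows that the minimum equals $\eta\sqrt{rBs}$. Hence $n\ge\frac{c_0}4\sqrt{rBs}\ge\frac{c_0}6\sqrt{r_*Bs}$. Together with $n\ge c_0s$, this proves \eqref{eq:lower}.

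Now run our protocol with accuracy $\eps'=C'\eps\le1$, for which the parameter $s$ becomes $s'=s/C'^2$. We have $\eps'/16\ge2\eps/c_0$ and $s'\le s$. So every state in $\mathcal C(\alpha)$ satisfies \eqref{eq:tail} with $r_*,\eps',s'$. By \eqref{eq:lower},
\[
C\big(s'+\sqrt{r_*Bs'}\big)\le\frac C{C'}\big(s+\sqrt{r_*Bs}\big)\le n ,
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
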